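# Optimal Cellwise Breakdown Points after Linear Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mahalanobis distance detector of Zhang, Hu, Peng and Tian reduces deep representations from dimension $q$ to $d<q$ by a Gaussian projection. It then fits a joint minimum covariance determinant (MCD) estimator whose breakdown point can be $1/2$. We determine how much robustness can survive this order of operations when cells are contaminated before the projection. Contamination is counted per column in each class, and the following values are exact up to integer rounding.

The existing cellwise procedure, at its most robust tuning, has breakdown point $1/(2q)$. After a Gaussian projection, the best value for a translation equivariant estimator is $d/\{2(q+d-1)\}$ if the contamination may depend on the projection, and $d/(q+2d-1)$ if it may not. Over all random linear projections without a zero column, the corresponding optima are $1/(2\lceil q/d\rceil)$ and $1/(\lceil q/d\rceil+1)$. Each pair is attained by one estimator of location and scatter, built from global minimizers of a projection-aware MCD objective. For location alone, linear programming comes within a logarithmic factor of the Gaussian optimum with high probability, provided $d$ exceeds a constant multiple of $\ln q$.

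## 1. Introduction

Detectors of AI-related content often compare a deep representation with a reference sample. Zhang et al. (2026) do this with Mahalanobis distance scores (MDS). Since individual features of the reference sample may be corrupted, they extend the cellwise MCD of Raymaekers and Rousseeuw (2024) to several classes. They prove that the resulting estimator, JCELLMCD, can withstand the replacement of almost half of every column.

Their implementation first applies a Gaussian random projection (their Appendix A.3). The breakdown theorem therefore counts cells of the projected matrix, whereas the motivating contamination occurs in the original features. One corrupted feature affects every projected coordinate of its row. We ask how much of the guarantee can be recovered by changing the estimator, and how much by also changing the projection.

Propagation of cellwise outliers is well known; see Alqallaf et al. (2009) and the review of Hubert et al. (2026). Raymaekers and Rousseeuw (2023) bound the cellwise breakdown point of orthogonally equivariant location estimators by about $1/q$. Templ (2026) studies standard estimators applied after the log-ratio transformation of compositional data. Liu et al. (2021) use linear structure in the clean data to resist coordinate-level corruption, without compressing the observations. To our knowledge, no earlier result determines the optimal breakdown point after a random projection. We find that it has order $d/q$, so the familiar order $1/q$ is not the limit.

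Our arguments draw on sparse recovery and coding theory. Recovering every $s$-sparse vector takes $2s$ Gaussian measurements, while $s+1$ suffice for a vector chosen independently of the measurements (Baron et al., 2009). This motivates our two notions of breakdown. The same authors treat a common signal with sparse innovations, without noise and with a separate matrix for each signal. Here all rows share one matrix, the clean data are arbitrary, and the budget is per column, so some rows may be destroyed entirely. Our combinatorial invariant is related to the service rate of a code (Aktaş et al., 2021). Its lower bound for Gaussian matrices can also be derived from the list-decoding theorem of Brakensiek et al. (2023). We give a short direct proof, and extend it to the affine subspaces needed for contamination that is independent of the projection.

The paper makes three contributions.

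1. We find the exact optimal breakdown points of translation equivariant estimators after a Gaussian projection, for both notions of breakdown and every clean sample.
2. We find the exact optima over all random linear projections with no zero column. A block projection attains them.
3. We construct a joint MCD estimator that attains both optima at once. We also give a location estimator based on linear programming that loses a logarithmic factor when $d\gtrsim\ln q$.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2. Cellwise contamination before projection

### 2.1 Projected samples

Throughout, $1\le d<q$, $m=\lceil q/d\rceil$ and $[q]=\{1,\dots,q\}$. Class $k=1,\dots,K$ has a fixed clean matrix $Z^{\star(k)}\in\mathbb R^{n_k\times q}$, on which we make no assumption. We observe $R\in\mathbb R^{d\times q}$ and
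$$Y^{(k)}=(Z^{\star(k)}+E^{(k)})R^\top .$$
Within one class we drop $k$ and write the rows as $y_i=Rz_i^\star+Re_i$.

The *load* of a matrix is the largest number of nonzero entries in a column. Let $\mathcal C(\mathbf r)$ be the set of contaminations $E=(E^{(k)})_k$ in which $E^{(k)}$ has load at most $r_k$. As in Zhang et al. (2026), the contamination fraction is $\beta(\mathbf r)=\max_k r_k/n_k$. Rounding is expressed by
$$\langle\alpha\rangle=\min_k\lceil\alpha n_k\rceil/n_k .$$

A *Gaussian projection* has independent $\mathcal N(0,1/d)$ entries. For a *block projection*, fix a partition of $[q]$ into $d$ nonempty blocks of size at most $m$. Row $l$ vanishes outside block $l$, and the remaining entries are independent and have densities. This is a balanced variant of CountSketch (Charikar et al., 2002) with continuous weights.

An estimator is a Borel function of $(R,Y^{(1)},\dots,Y^{(K)})$ that returns locations $\hat\mu^{(k)}\in\mathbb R^d$ and positive definite matrices $\hat\Sigma^{(k)}$. It is *equivariant* if adding a vector $v$ to every row of $Y^{(k)}$ adds $v$ to $\hat\mu^{(k)}$. No other equivariance is assumed.

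### 2.2 Informed and oblivious breakdown

Location breakdown, explosion and implosion are all recorded by
$$D=\max_k\big\{\|\hat\mu^{(k)}\|+\lambda_{\max}(\hat\Sigma^{(k)})+1/\lambda_{\min}(\hat\Sigma^{(k)})\big\}.$$

**Definition 2.1 (Informed breakdown point).** For a given $R$,
$$\varepsilon_{\rm inf}=\min\Big\{\beta(\mathbf r):\sup_{E\in\mathcal C(\mathbf r)}D=\infty\Big\}.$$

**Definition 2.2 (Oblivious breakdown point).** For a random $R$,
$$\varepsilon_{\rm obl}=\min\Big\{\beta(\mathbf r):\lim_{B\to\infty}\ \sup_{E\in\mathcal C(\mathbf r)}\mathbb P_R(D>B)>0\Big\}.$$

An empty minimum is taken to be 1. In the first definition the contamination may depend on $R$. In the second it may depend on the data, the estimator and the law of $R$, but is fixed before $R$ is drawn.

### 2.3 Patterns

Let $R_j$ be column $j$ of $R$. For $S\subseteq[q]$, put $V_S=\operatorname{span}\{R_j:j\in S\}$. Changing the cells in $S$ moves a projected row by an arbitrary element of $V_S$. Let the columns of $U_S$ be an orthonormal basis of $V_S^\perp$, and put $P_S=U_SU_S^\top$.

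A *pattern* is a sequence $S_1,\dots,S_n\subseteq[q]$. Its load is $\max_j\#\{i:j\in S_i\}$. For $R\ne0$, define
$$L_n(R)=\text{the least load of a pattern with }\bigcap_{i=1}^nV_{S_i}\neq\{0\}.$$

## 3. Projection-aware robust estimation

### 3.1 Projected joint cellwise MCD estimator

We flag cells of the original matrix, although that matrix is not observed. When the cells in $S$ are flagged, the usable part of a row $y$ is $U_S^\top y$. Its Gaussian loss is
$$\ell_S(\mu,\Sigma;y)=\ln|U_S^\top\Sigma U_S|+(d-\dim V_S)\ln(2\pi)+(y-\mu)^\top U_S(U_S^\top\Sigma U_S)^{-1}U_S^\top(y-\mu),$$
with $\ell_S=0$ if $V_S=\mathbb R^d$. Given budgets $\mathbf g=(g_k)$, the estimator PJMCD is a global minimizer of
$$\sum_{k=1}^K\sum_{i=1}^{n_k}\Big\{\ell_{S_i^{(k)}}(\mu^{(k)},\Sigma^{(k)};y_i^{(k)})+\sum_{j\in S_i^{(k)}}b_j^{(k)}\Big\}+\lambda_1\|\Theta\|_{1,\rm off}+\lambda_2\sum_{k=1}^K\|\Gamma^{(k)}\|_{1,\rm off}.\tag{1}$$
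Here $\|\cdot\|_{1,\rm off}$ sums the absolute off-diagonal entries. The pattern of class $k$ must have load at most $g_k$, and
$$\Sigma^{(k)}=\Theta\odot\Gamma^{(k)},\qquad\theta_{ll}=1,\qquad\lambda_{\min}(\Sigma^{(k)})\ge a_k,$$
where $\odot$ is the entrywise product of symmetric matrices. The constants $a_k,\lambda_1,\lambda_2>0$ and $b_j^{(k)}\ge0$ are fixed.

The decomposition and penalty are those of Zhang et al. (2026). Putting $I_d$ in place of $R$ in (1), with $g_k=n_k-h_k$, gives exactly their JCELLMCD applied to the projected data.

Lemma A.1 shows that a minimizer exists whenever $g_k<L_{n_k}(R)$ for all $k$. We subtract the first row of each class, take a Borel selection of a minimizer (Brown and Purves, 1973), and add the rows back. This makes PJMCD equivariant. If the condition on $R$ fails, which is a null event below, we return the first rows, identity matrices and empty flags.

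### 3.2 Combined estimator

The two notions of breakdown call for different budgets. For $0<\alpha\le\alpha'$, compute PJMCD twice, with
$$g_k=\lceil\alpha n_k\rceil-1\qquad\text{and}\qquad g_k'=\lceil\alpha'n_k\rceil-1 .$$
Mark the second fit by primes. The residual of the first fit is
$$Q_k=\sum_i\big\|P_{\hat S_i^{(k)}}(y_i^{(k)}-\hat\mu^{(k)})\big\|^2 .$$
The estimator CJMCD$(\alpha,\alpha')$ returns the scatter $\hat\Sigma'^{(k)}$. It returns the location $\hat\mu'^{(k)}$ if $\|\hat\mu'^{(k)}-\hat\mu^{(k)}\|\le Q_k$, and $\hat\mu^{(k)}$ otherwise. Comparing a distance with a squared residual removes the need for a tuning constant. This estimator is also equivariant.

### 3.3 Linear programming estimator

Let $\mathrm{BP}(y)$ minimize $\|x\|_1$ subject to $Rx=y$, with a fixed rule for ties. In each class, define
$$\hat\mu_{\rm LP}=\operatorname{med}_l\big\{y_l+R\operatorname{med}_i\mathrm{BP}(y_i-y_l)\big\},$$
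where medians are coordinatewise. This equivariant location estimator needs at most $n^2$ linear programs.

## 4. Theoretical properties

### 4.1 Breakdown for a given projection

We begin with the existing procedure, understood as a global minimizer with fixed tuning constants.

**Theorem 4.1 (JCELLMCD after projection).** Let $R\ne0$, let $\rho$ be the largest number of nonzero entries in a row of $R$, and let $n_k/2<h_k\le n_k$. Then JCELLMCD applied to the projected data has
$$\varepsilon_{\rm inf}=\min_k\frac1{n_k}\Big\lceil\frac{n_k-h_k+1}{\rho}\Big\rceil .$$
For a Gaussian projection, $\rho=q$ almost surely and $\varepsilon_{\rm obl}$ has the same value.

The most robust choice, $h_k=\lfloor n_k/2\rfloor+1$, thus gives $\langle1/(2q)\rangle$ after a Gaussian projection. This is consistent with the theorem of Zhang et al., which counts projected cells. The next result describes what any estimator could achieve.

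**Theorem 4.2 (Optimal informed breakdown point).** For every $R\ne0$, every equivariant estimator satisfies
$$\varepsilon_{\rm inf}\le\min_k\lceil L_{n_k}(R)/2\rceil/n_k .$$
PJMCD with $g_k=\lceil L_{n_k}(R)/2\rceil-1$ attains equality.

### 4.2 Optimal breakdown for random projections

**Theorem 4.3 (Gaussian projection).** Let $R$ be a Gaussian projection, and put
$$\alpha=\frac d{2(q+d-1)},\qquad\alpha'=\frac d{q+2d-1}.$$

1. Every equivariant estimator has $\varepsilon_{\rm inf}\le\langle\alpha\rangle$ almost surely, and $\varepsilon_{\rm obl}\le\langle\alpha'\rangle$. More precisely, if $r_k\ge\alpha'n_k$ for some $k$, then $\sup_{E\in\mathcal C(\mathbf r)}\mathbb P(D>B)\ge1/2$ for every $B$.
2. CJMCD$(\alpha,\alpha')$ has $\varepsilon_{\rm inf}=\langle\alpha\rangle$ almost surely, and $\varepsilon_{\rm obl}=\langle\alpha'\rangle$.

When $d\ll q$ and the classes are large, using $R$ in the estimator multiplies the tolerated fraction by about $d$ in the informed case and $2d$ in the oblivious case. The upper bounds contaminate a single class, so no sharing of covariance structure between classes can improve them.

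We next optimize the projection as well. Keeping $d$ features and discarding the rest retains breakdown point $1/2$, but makes the MDS blind to the discarded features. We exclude only such zero columns.

**Theorem 4.4 (Arbitrary projection).** Let $R$ be a random $d\times q$ matrix that almost surely has no zero column.

1. Every equivariant estimator has $\varepsilon_{\rm inf}\le\langle1/(2m)\rangle$ almost surely, and $\varepsilon_{\rm obl}\le\langle1/(m+1)\rangle$.
2. For a block projection, CJMCD$(1/(2m),1/(m+1))$ attains both bounds.
3. If $s\ge2$ is an integer and $r_k\ge n_k/s$ for some $k$, then every equivariant estimator satisfies, for every $B$,
$$\sup_{E\in\mathcal C(\mathbf r)}\mathbb P(D>B)\ge1-sd\,e^{-(m-1)/s}.$$

The failure probability behind the oblivious bound in part 1 is positive but may be small. Part 3 makes it close to one at a fraction of order $(d/q)\ln q$.

Since $m-1=\lfloor(q-1)/d\rfloor$, the Gaussian projection is itself optimal whenever $d$ divides $q-1$. By Theorem 4.1, a block projection also lets the unmodified JCELLMCD attain the informed optimum.

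Table 1 collects the values before rounding. The percentages use $q=768$, the width of RoBERTa-base, and the illustrative choice $d=64$.

**Table 1.** Cellwise breakdown points.

| Projection | Estimator | Informed | Oblivious |
|---|---|---|---|
| Gaussian | JCELLMCD | $\frac1{2q}$ (0.065%) | $\frac1{2q}$ (0.065%) |
| Gaussian | best equivariant | $\frac d{2(q+d-1)}$ (3.85%) | $\frac d{q+2d-1}$ (7.15%) |
| best without zero columns | best equivariant | $\frac1{2\lceil q/d\rceil}$ (4.17%) | $\frac1{\lceil q/d\rceil+1}$ (7.69%) |

### 4.3 Breakdown of the linear programming estimator

We do not have an efficient algorithm for minimizing (1). For location, most of the gain is available without one.

**Theorem 4.5.** There is an absolute constant $C$ with the following property. Let $R$ be a Gaussian projection, $s\in[q]$, $\eta\in(0,1)$ and $d\ge C\{s\ln(eq/s)+\ln(2/\eta)\}$. With probability at least $1-\eta$, the estimates $\hat\mu_{\rm LP}^{(k)}$ are bounded over all contaminations with $\beta(\mathbf r)\le s/(8q)$, including those that depend on $R$.

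Taking the largest admissible $s$ gives a tolerated fraction of order $d/\{q\ln(eq/d)\}$.

## 5. Conclusion

After a linear projection that uses every feature, a translation equivariant estimator can tolerate a cellwise fraction of order $d/q$ and no more. We found the exact values for Gaussian and for optimal projections, under informed and oblivious contamination.

These limits concern the order of operations. If each original column is first clipped to its $(r+1)$-th smallest and largest entries, the data stay bounded under any load $r<n/2$ and can then be projected. Our results also concern boundedness only. The size of the bias below the thresholds, and efficient computation at the exact thresholds, are not addressed.

## Appendix A. Auxiliary results

### A.1 Bounds from the objective function

The comparison with a clean benchmark in the next proof follows Raymaekers and Rousseeuw (2024) and Zhang et al. (2026).

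**Lemma A.1.** Suppose $g_k<L_{n_k}(R)$ for all $k$. Then (1) has a minimizer for every data set. There is a finite $C(R)$, Borel in $R$, such that for all $E\in\mathcal C(\mathbf g)$ every minimizer satisfies
$$\lambda_{\max}(\hat\Sigma^{(k)})\le C(R),\qquad Q_k\le C(R).$$
If $2g_k<L_{n_k}(R)$ for all $k$, then also $\|\hat\mu^{(k)}\|\le C(R)$.

*Proof.* For a pattern of load less than $L_n(R)$, the matrix $\sum_iP_{S_i}$ is positive definite. Let $c>0$ be its least eigenvalue over these finitely many patterns and all classes.

Put $a=\min(1,a_1,\dots,a_K)$. All eigenvalues of $U_S^\top\Sigma U_S$ are at least $a$. Hence each log-determinant in (1) is at least $d\ln a$, and every other term is nonnegative.

Suppose the objective is at most $M>0$. Then each log-determinant, each quadratic form and the penalty are at most $M'=M-d\ln a\sum_kn_k$. The eigenvalues of $U_{S_i}^\top\Sigma U_{S_i}$ are therefore at most $C_1=e^{M'}a^{-d}$, and
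$$c\operatorname{tr}\Sigma\le\sum_i\operatorname{tr}(U_{S_i}^\top\Sigma U_{S_i})\le ndC_1,\qquad\|P_{S_i}(y_i-\mu)\|^2\le C_1M'.\tag{2}$$
For fixed data, (2) bounds $\Sigma$ and $\mu$. The penalty bounds the off-diagonal entries of $\Theta$ and $\Gamma$, and $\Gamma$ has the same diagonal as $\Sigma$. Sublevel sets are thus compact, and a minimizer exists.

For $E\in\mathcal C(\mathbf g)$, evaluate (1) at $S_i=\operatorname{supp}e_i$, $\mu=0$, $\Theta=I$ and $\Gamma^{(k)}=a_kI$. Since $U_{S_i}^\top y_i=U_{S_i}^\top Rz_i^\star$, we can choose $M$ independently of $E$. Then (2) gives the first two bounds.

Finally, the pattern $T_i=\hat S_i\cup\operatorname{supp}e_i$ has load at most $2g$, and
$$\|P_{T_i}\hat\mu\|\le\|Rz_i^\star\|+\|P_{\hat S_i}(y_i-\hat\mu)\|.$$
If $2g<L_n(R)$, then $c\|\hat\mu\|^2\le\sum_i\|P_{T_i}\hat\mu\|^2$, which is bounded. ∎

### A.2 Intersections for generic matrices

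Call $R$ *generic over* a field $F\subset\mathbb R$ if its entries are algebraically independent over $F$. For a fixed countable $F$, a matrix whose entries are independent and have densities is almost surely generic. Any $d$ columns of a generic matrix are linearly independent.

**Lemma A.2.** Let $R$ be generic over $F$. If $x_0,\dots,x_p\in\mathbb R^q$ are affinely independent and $Rx_0=\dots=Rx_p$, then their entries have transcendence degree at least $pd$ over $F$.

*Proof.* Let $F'$ be the field these entries generate over $F$. Each row of $R$ satisfies $p$ independent linear equations over $F'$. Hence $dq\le\operatorname{trdeg}_FF'+d(q-p)$. ∎

**Lemma A.3.** Consider finitely many nonzero vectors such that each coordinate is nonzero in at most $L$ of them. They can be partitioned into at most $L$ linearly independent families.

*Proof.* Group the vectors by the position of their first nonzero coordinate. Each group has at most $L$ members, which we place in different families. Each family is then in echelon form. ∎

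**Lemma A.4.** If $R$ is generic over $\mathbb Q$, then $L_n(R)=\lceil nd/(q+d-1)\rceil$.

*Proof.* Suppose a pattern of load $L$ has $0\ne v\in\bigcap_iV_{S_i}$. Choose $x_i$ supported in $S_i$ with $Rx_i=v$, and partition these vectors by Lemma A.3.

In a nonempty family $I$, divide all vectors by one nonzero entry. Their entries then have transcendence degree at most $\sum_{i\in I}|S_i|-1$. By Lemma A.2 this is at least $(|I|-1)d$, so
$$\sum_{i\in I}(d-|S_i|)\le d-1.$$
Summing over the families gives $nd-qL\le L(d-1)$.

Conversely, let $L=\lceil nd/(q+d-1)\rceil$. Give $L$ rows the set $\{1\}$. Give the other rows consecutive cyclic intervals of length $d$ in $\{2,\dots,q\}$. Since $(n-L)d\le L(q-1)$, the load is $L$. Every span contains $R_1\neq0$. ∎

The next lemma is the main step for oblivious contamination. Its statement and proof also allow $q=d$.

**Lemma A.5.** Let $E\in\mathbb R^{n\times q}$ and the pattern $S_1,\dots,S_n$ both have load at most $g$. Let $R$ be generic over the field $F$ generated by the entries of $E$. If $\bigcap_i(Re_i+V_{S_i})$ contains a vector $v\ne0$, then
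$$nd\le g(q+2d-1).$$

*Proof.* Choose $x_i$ with $Rx_i=v$ and $x_{ij}=e_{ij}$ for $j\notin S_i$. These vectors are nonzero, and each coordinate is nonzero in at most $2g$ of them.

Put $\delta_i=d-|S_i|$, $I_+=\{i:\delta_i>0\}$ and $\delta(I)=\sum_{i\in I}\delta_i$. Since $nd-qg\le\delta(I_+)$, it suffices to prove
$$\delta(I_+)\le(2d-1)g.\tag{3}$$

Call $I\subseteq I_+$ independent if $(x_i)_{i\in I}$ is linearly independent. Lemma A.2 gives $\sum_{i\in I}|S_i|\ge(|I|-1)d$ for every such set, that is, $\delta(I)\le d$. If the inequality is always strict, Lemma A.3 gives $\delta(I_+)\le2g(d-1)$, and (3) holds.

Otherwise fix an independent $I$ with $\delta(I)=d$. Equality in Lemma A.2 shows that
$$\text{the entries }x_{ij}\ (i\in I,\ j\in S_i)\text{ are algebraically independent over }F.\tag{4}$$

*Claim: every $x_l$ with $l\in I_+$ equals some $x_i$ with $i\in I$.*

Let $l\in I_+\setminus I$. Since $\delta(I\cup\{l\})>d$, this set is dependent. Thus $x_l=\sum_{i\in J}c_ix_i$ for some $J\subseteq I$, with all $c_i\ne0$. Applying $R$ gives $\sum_ic_i=1$. We must exclude $|J|\ge2$.

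Put $W=S_l\cup\bigcup_{i\in J}S_i$ and
$$A=\Big\{c'\in\mathbb R^J:\ \sum_ic_i'=1,\quad\sum_ic_i'e_{ij}=e_{lj}\text{ for all }j\notin W\Big\}.$$
This affine space contains $c$ and is defined over $F$. If $t=\dim A$, then $c$ has transcendence degree at most $t$ over $F$.

For each $j\in W\setminus S_l$ we have $\sum_{i\in J}c_ix_{ij}=e_{lj}$. This expresses one of the entries in (4) rationally in terms of $c$ and the other entries in coordinate $j$. With $N=\sum_{i\in J}|S_i|$, it follows from (4) that
$$N\le t+N-|W\setminus S_l|.$$
Since $|S_l|\le d-1$, we obtain $|W|\le d-1+t$.

The vectors $\sum_i(c_i'-c_i)x_i$, for $c'\in A$, form a $t$-dimensional subspace of $\ker R$ supported in $W$. Any $d$ columns of $R$ are independent, so
$$t\le\max(|W|-d,0)\le\max(t-1,0).$$
Hence $t=0$ and $|W|\le d-1$.

If $i,i'\in J$ were distinct, $x_i-x_{i'}$ would be a nonzero kernel vector whose entries outside $W$ lie in $F$. Lemma A.2, applied to this vector and $0$, would give $|W|\ge d$. So $|J|=1$, which proves the claim.

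Suppose now that $|I|\ge2$. Each $i\in I$ has $\delta_i\le d-1$, so $S_i\ne\varnothing$. If $x_l=x_i$, then $x_{lj}\notin F$ for all $j\in S_i$ by (4), and therefore $S_l\supseteq S_i$. There are at most $g$ such rows $l$, and each has $\delta_l\le\delta_i$. Thus $\delta(I_+)\le gd$, which implies (3).

Suppose finally that $|I|=1$. All $x_l$ with $l\in I_+$ equal one vector $x$. Choose $j$ with $x_j\ne0$. At most $g$ of these rows have $j\in S_l$, and each of those has $\delta_l\le d-1$. The others have $e_{lj}=x_j\ne0$, so there are at most $g$ of them, each with $\delta_l\le d$. This gives (3). ∎

### A.3 Uniformity in the contamination

Lemma A.5 concerns exact equations, and its exceptional null set depends on $E$. Linearity in $E$ turns it into a uniform inequality.

**Lemma A.6.** Let $R$ be a Gaussian projection with $g<nd/(q+2d-1)$, or a block projection with $g<n/(m+1)$. For every $\eta>0$ there is a finite $B$ with the following property. For each $E$ of load at most $g$, with probability at least $1-\eta$,
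$$\|\mu\|\le B\Big(\sum_i\|P_{S_i}(Re_i-\mu)\|^2\Big)^{1/2}\tag{5}$$
holds for all $\mu\in\mathbb R^d$ and all patterns of load at most $g$.

*Proof.* For each such $E$ and pattern, almost surely
$$\bigcap_i(Re_i+V_{S_i})\subseteq\{0\}.\tag{6}$$
In the Gaussian case this is Lemma A.5. In the block case, suppose a common vector has $v_l\ne0$. Lemma A.5, applied to the single row $l$ restricted to its block, gives $n\le g(m+1)$, a contradiction.

There are finitely many patterns and supports. We may therefore fix the pattern and let $E$ range over the linear space $\mathcal E$ of matrices supported in a fixed set of cells of load at most $g$.

By (6) with $E=0$, the matrix $G=\sum_iP_{S_i}$ is almost surely invertible. Define the least squares solution and its residual by
$$v(E)=G^{-1}\sum_iP_{S_i}Re_i,\qquad w(E)=\big(P_{S_i}\{Re_i-v(E)\}\big)_{i\le n}.$$
Both are linear in $E$. Every minor of $R$ is either identically zero or almost surely nonzero. Hence the coefficients of these linear maps agree almost surely with fixed rational functions of the random entries. For each $E$, the residual $w(E)$ is consequently either almost surely zero or almost surely nonzero.

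Let $\mathcal E_0\subseteq\mathcal E$ be the subspace on which it is almost surely zero. By (6), $v(E)=0$ almost surely for each $E\in\mathcal E_0$. We claim that
$$\lim_{b\to\infty}\ \sup_{E\in\mathcal E}\mathbb P\{\|v(E)\|>b\|w(E)\|\}=0.\tag{7}$$
By linearity it suffices to consider unit vectors of $\mathcal E$ orthogonal to $\mathcal E_0$. If (7) fails, there are $b_\nu\to\infty$ and such unit vectors $E_\nu\to E_\infty$ whose probabilities stay bounded away from zero. Almost surely, however, $v(E_\nu)\to v(E_\infty)$ and $w(E_\nu)\to w(E_\infty)\ne0$. The indicators of the events tend to zero, and dominated convergence gives a contradiction.

Finally, the sum in (5) equals
$$\|w(E)\|^2+\{\mu-v(E)\}^\top G\{\mu-v(E)\}.$$
Outside the event in (7), inequality (5) therefore holds with $b+\lambda_{\min}(G)^{-1/2}$ in place of $B$. This variable is almost surely finite and does not depend on $E$. A union bound over the patterns completes the proof. ∎

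### A.4 An oblivious contamination

Let $\xi$ be standard normal on the coordinates in $S$ and zero elsewhere. For fixed $R$, the vector $R\xi$ is a nondegenerate Gaussian on $V_S$. Hence, for every $v\in V_S$,
$$d_{\rm TV}(\sigma R\xi,\ \sigma R\xi+v)\to0\qquad(\sigma\to\infty).\tag{8}$$

**Lemma A.7.** Fix a class with $n$ rows and budget $r$, and put $n'=\max(n-2r,0)$. Fix $j\in[q]$ and a pattern $S_1,\dots,S_{n'}\subseteq[q]\setminus\{j\}$ of load at most $r$. Suppose the event
$$\mathcal A=\{R_j\ne0\text{ and }R_j\in V_{S_i}\text{ for all }i\le n'\}$$
has probability $p$. Then every equivariant estimator has $\sup_E\mathbb P(\|\hat\mu\|>B)\ge p/2$ for every $B$.

*Proof.* Split the last $n-n'$ rows into sets $J_1,J_2$ of size at most $r$. We define two random contaminations of load at most $r$, both independent of $R$. Both add independent vectors $\sigma\xi_i$, standard normal on $S_i$ before scaling, to the rows $i\le n'$. The first also adds $t$ to column $j$ in the rows $J_1$. The second adds $-t$ to column $j$ in the rows $J_2$. Call the projected samples $Y$ and $Y'$.

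Adding $tR_j$ to every row of $Y'$ makes it agree with $Y$ on $J_1\cup J_2$. Condition on $R\in\mathcal A$. By (8) and equivariance, the total variation distance between $\hat\mu(Y')+tR_j$ and $\hat\mu(Y)$ tends to zero as $\sigma\to\infty$.

If $t\|R_j\|>2B$, the balls of radius $B$ about $0$ and $tR_j$ are disjoint. Thus
$$\mathbb P(\|\hat\mu(Y)\|>B\mid R)+\mathbb P(\|\hat\mu(Y')\|>B\mid R)\ge1-o(1).$$
Integrate over $R$, let $\sigma\to\infty$, and then let $t\to\infty$. By Fubini's theorem, each unconditional probability is at most the supremum over deterministic $E$. ∎

### A.5 The combined estimator

**Lemma A.8.** Suppose that almost surely $2g_k<L_{n_k}(R)$ and $g_k'<L_{n_k}(R)$ for all $k$, and that Lemma A.6 applies to each $(n_k,g_k')$. Then CJMCD$(\alpha,\alpha')$ has $\varepsilon_{\rm inf}\ge\langle\alpha\rangle$ almost surely, and $\varepsilon_{\rm obl}\ge\langle\alpha'\rangle$.

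*Proof.* If $\beta(\mathbf r)<\langle\alpha\rangle$, then $r_k\le g_k$ for all $k$. The same holds for $\alpha'$ and $g_k'$. In both cases Lemma A.1 and the eigenvalue constraint control the returned scatter.

For $E\in\mathcal C(\mathbf g)$, Lemma A.1 bounds $\hat\mu$ and $Q$. The returned location is within $Q$ of $\hat\mu$, which proves the informed bound.

Now let $E\in\mathcal C(\mathbf g')$. Apply (5) to both fits, using $Re_i=y_i-Rz_i^\star$. Lemma A.1 bounds the residual of the second fit. Hence, for every $\eta>0$, there is a constant $A$ independent of $E$ such that, with probability at least $1-\eta$, in every class
$$\|\hat\mu'\|\le A,\qquad\|\hat\mu\|\le A(1+\sqrt Q).$$
If the rule returns $\hat\mu$, then $Q<\|\hat\mu-\hat\mu'\|\le2A+A\sqrt Q$, so $\sqrt Q\le A+2$. In either case the returned location has norm at most $A(A+3)$. ∎

## Appendix B. Proofs for the theorems

### B.1 Proof of Theorem 4.1

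Each projected column of class $k$ has at most $\rho r_k$ changed cells. Suppose $\rho r_k\le n_k-h_k$ for all $k$. Apply Lemma A.1 to the projected data, with $I_d$ in place of $R$. Since $L_n(I_d)=n>2(n-h)$, it bounds $D$ by a finite Borel function of $R$. This proves both lower bounds.

For the upper bound, fix a class and a row $l$ of $R$ with $\rho$ nonzero entries. In each of $n-h+1$ observations, add $t$ to one cell, cycling through those $\rho$ columns. The load is $\lceil(n-h+1)/\rho\rceil$. Projected column $l$ now has $n-h+1$ cells of order $t$, and every admissible pattern leaves one of them unflagged.

If $D$ stayed bounded along a sequence $t\to\infty$, the minimal objective would grow at least like a multiple of $t^2$. But taking no flags, $\mu^{(k)}=0$, $\Theta=I$ and $\Gamma^{(k)}=t^2I$ gives the value $O(\ln t)$. Therefore $D\to\infty$.

In the Gaussian case this contamination does not depend on $R$, and $D\to\infty$ almost surely. The oblivious upper bound follows. ∎

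### B.2 Proof of Theorem 4.2

We use the classical halving argument; see Lopuhaä and Rousseeuw (1991). Fix a class and put $L=L_n(R)$. There are $v\ne0$ and a matrix $X$ of load at most $L$ whose rows all satisfy $Rx_i=v$. Splitting the nonzero entries of each column gives $X=E-E'$, where both loads are at most $\lceil L/2\rceil$.

The projections of $Z^\star+tE$ and $Z^\star+tE'$ differ by $tv$ in every row. Their location estimates differ by $tv$, so they cannot both stay bounded as $t\to\infty$.

Conversely, $g=\lceil L/2\rceil-1$ satisfies $2g<L$, so Lemma A.1 applies. ∎

### B.3 Proof of Theorem 4.3

By Lemma A.4, $\lceil L_n(R)/2\rceil=\lceil\alpha n\rceil$ almost surely. Theorem 4.2 gives the informed upper bound.

If $r\ge\alpha'n$, then $n'=\max(n-2r,0)$ satisfies $n'd\le r(q-1)$. Take $j=1$, and let $S_1,\dots,S_{n'}$ be consecutive cyclic intervals of length $d$ in $\{2,\dots,q\}$. Their load is at most $r$, and almost surely each $V_{S_i}$ is $\mathbb R^d$. Lemma A.7 with $p=1$ completes part 1.

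For part 2, we have $2g<nd/(q+d-1)\le L_n(R)$ and $g'<\alpha'n\le L_n(R)$. Thus Lemmas A.6 and A.8 apply. ∎

### B.4 Proof of Theorem 4.4

The Rado–Horn theorem (Horn, 1955; Rado, 1962) states that a finite family of vectors can be partitioned into $u$ linearly independent families if and only if every subfamily has size at most $u$ times its rank.

Fix $R$ with no zero column. Since $q>(m-1)d$, there is an inclusion-minimal $J\subseteq[q]$ with $|J|>(m-1)\dim V_J$. Choose $j\in J$. By minimality and the Rado–Horn theorem, $J\setminus\{j\}$ splits into independent sets $H_1,\dots,H_{m-1}$. Their total size is at least $(m-1)\dim V_J$, so each indexes a basis of $V_J$. In particular,
$$0\ne R_j\in V_{H_1}=\dots=V_{H_{m-1}}=V_J.\tag{9}$$

*Part 1.* Using the $m$ disjoint sets $\{j\},H_1,\dots,H_{m-1}$ cyclically gives $L_n(R)\le\lceil n/m\rceil$. (This inequality also follows from Tverberg's theorem.) Theorem 4.2 gives the informed bound.

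There are finitely many tuples $(j,H_1,\dots,H_{m-1})$, so one fixed tuple satisfies (9) with positive probability. For $r=\lceil n/(m+1)\rceil$ we have $\max(n-2r,0)\le(m-1)r$. Apply Lemma A.7 with a pattern that uses each of $H_1,\dots,H_{m-1}$ at most $r$ times.

*Part 2.* For a block projection, a vector with $v_l\ne0$ lies in $V_S$ only if $S$ meets block $l$. Hence $L_n(R)\ge n/m$. Since $2g<n/m$ and $g'<n/(m+1)$, Lemmas A.6 and A.8 apply.

*Part 3.* Colour $[q]$ uniformly at random with $s$ colours, independently of $R$. Conditional on $R$, we use the matroid sampling argument of Karger (1998).

Give the indices in $H_1\cup\dots\cup H_{m-1}$ independent exponential arrival times of rate one. Let $X_\tau$ be the codimension in $V_J$ of the span of the columns that have arrived by time $\tau$. Each of the $m-1$ bases has at least $X_\tau$ members outside that span. So $X_\tau$ falls by one at rate at least $(m-1)X_\tau$, and
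$$\mathbb EX_\tau\le de^{-(m-1)\tau}.$$
On these indices, a colour class has the law of the arrivals by time $-\ln(1-1/s)\ge1/s$. With probability at least $1-sd\,e^{-(m-1)/s}$, the span of every colour class therefore contains $V_J$.

Assign the colour classes cyclically to the rows as sets $S_i$, and add $\sigma\xi_i$ to row $i$. The load is at most $\lceil n/s\rceil$. Condition on $R$ and a successful colouring, and choose $v\in V_J$ with $\|v\|>2B$.

For fixed $N$, the balls of radius $B$ about $0,v,\dots,(N-1)v$ are disjoint. By (8) and equivariance, the probabilities that $\hat\mu$ lies in them differ by $o(1)$ as $\sigma\to\infty$. Since $N$ is arbitrary, the conditional probability of $\|\hat\mu\|\le B$ tends to zero. The contamination is independent of $R$, so averaging gives the claim. ∎

### B.5 Proof of Theorem 4.5

We use the stable recovery theorem for Gaussian matrices (Foucart and Rauhut, 2013, Chapter 9). Under the stated condition on $d$, with probability at least $1-\eta$, every $x\in\mathbb R^q$ satisfies
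$$\|\mathrm{BP}(Rx)-x\|_1\le C'\min_{\|x'\|_0\le s}\|x-x'\|_1,$$
where $C'$ is absolute. Work on this event and write $\tilde z_i=z_i^\star+e_i$. Below, $O(1)$ is uniform in $E$.

Call a row *light* if it has at most $s/2$ contaminated cells. There are at most $ns/8$ contaminated cells, so at least $3n/4$ rows are light. For light rows $i$ and $l$, the vector $e_i-e_l$ is $s$-sparse, and hence
$$\mathrm{BP}(y_i-y_l)=\tilde z_i-\tilde z_l+O(1).$$
In each coordinate $j$, at least $3n/4-n/8>n/2$ light rows have $e_{ij}=0$. For light $l$, the inner median is therefore $-\tilde z_l+O(1)$, so the $l$-th term of the outer median is $O(1)$. Light rows form a majority, and thus $\hat\mu_{\rm LP}=O(1)$. ∎
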